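\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\tilde b}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}

\title{Regret Trade-offs at Multiple Time Scales Are Pairwise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which payoff functions can be guaranteed in sequence prediction when the payoff is judged at many time scales at once. For one discount factor, Andoni and Panigrahy showed that the answer is given by the Hermite equation. For two, they arrived at a system of partial differential inequalities, which they left unsolved.

We determine the feasible convex payoff functions, up to an absolute constant, for any number of scales. The answer is a Helly-type theorem. Any collection of regret bounds, each with its own comparator and window size, can be met simultaneously up to a constant factor as soon as \emph{every two} of them can, and for two there is a closed-form test. The theorem holds for discounted regret and for regret on intervals, with bounded or unbounded bets, in any Hilbert space.

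As consequences, we obtain the optimal trade-off between loss and regret over a range of discount factors, and the optimal strongly adaptive regret on an unbounded domain. For the trade-off between drawdown and payoff on binary sequences we also find the sharp constants.
\end{abstract}

\section{Introduction}

In the game of predicting a binary sequence, a player is shown bits $b_1,b_2,\ldots\in\{\pm1\}$ and places a real bet $\bt_t$ just before each one. Over an interval $I$ of rounds she collects the \emph{payoff}
$$A_I=\sum_{t\in I}b_t\bt_t .$$
If the bits are the daily moves of a stock, the bet is her position. A fixed position $u$ would have earned $uh_I$, where $h_I=\sum_{t\in I}b_t$ is the \emph{height} of the interval. The shortfall $uh_I-A_I$ is her \emph{regret} to $u$. Regret to $\pm1$ is the usual regret of the two experts problem, and regret to $0$ is her \emph{loss}.

These regrets compete with each other, and at a single time scale the competition is well understood. Cover \cite{cover} determined all payoffs that can be guaranteed as a function of the height at a fixed stopping time. Andoni and Panigrahy \cite{AP} removed the stopping time by discounting the past at rate $\rho=1-1/n$, which models an attention window of size $n$. They found that, for large $n$ and after rescaling, the best payoff functions solve the Hermite equation $g''-2xg'+2g=0$.

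One window is rarely enough. An investor may want to limit her loss over any week, keep up with the stock over a year, and keep up with a leveraged position during a sharp rally. Which such requirements can be met together? This question is raised in \cite{AP} for two discount factors, where it leads to a system of partial differential inequalities with no known solution. The literature on adaptive regret has since supplied particular feasible combinations, usually with one bound for all comparators in a bounded set. To our knowledge, it has no general test for whether a proposed combination is feasible.

In this paper we give such a test, accurate up to an absolute constant. Every obstruction involves only two of the requirements, however many comparators and scales there are. This is special to guarantees that hold at all positions in time: the corresponding statement for regret counted from the first round is false (Remark~\ref{rem:limits}).

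\subsection{Statement of Results}

We allow $b_t$ to be any vector of norm at most $1$ in a real Hilbert space $H$, and require the bets to lie in a closed convex set $K\subseteq H$. The cases $K=[-1,1]$ and $K=\R$ are prediction with bounded and unbounded bets. The general case covers online convex optimization with $1$-Lipschitz losses. The game has no last round, and algorithms are deterministic, since a random bet can be replaced by its mean. Write
$$\Reg_I(u)=\sum_{t\in I}\ip{b_t}{u-\bt_t}.$$

A \emph{demand} $(u,n,c)$ consists of a comparator $u\in K$, an integer window size $n\ge1$, and a \emph{rate} $c>0$. Its \emph{budget} is $cn$. An algorithm \emph{meets} the demand if, on every sequence,
\begin{itemize}
\item (\emph{discounted setting}) $\sum_{s\le t}\rho^{t-s}\ip{b_s}{u-\bt_s}\le cn$ for all $t$, where $\rho=1-1/n$;
\item (\emph{interval setting}) $\Reg_I(u)\le cn$ for all intervals with $|I|\le n$.
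\end{itemize}
A family of demands is \emph{feasible} if one algorithm meets all of them. The interval setting with windows $n\le T$ also describes the game with horizon $T$, because restarting every $T$ rounds at most doubles each budget.

A convex payoff function is a supremum of affine ones. So asking for payoff at least $f(x)$ at (discounted) height $x$ is the same as making one demand for each slope $u$, with budget $\sup_x(\ip ux-f(x))$. Multiplying these budgets by $C$ replaces $f(x)$ by $Cf(x/C)$.

\paragraph{Multiple scales.}
Call two demands $(u,n,c)$ and $(u',n',c')$ with $c\ge c'$ \emph{compatible} if
\begin{equation}\label{eq:compat}
\|u-u'\|\le c\qquad\text{or}\qquad
\|u-u'\|^2\le c^2\min\Big\{\frac{n}{\ln(ec/c')},\ \kappa n'\Big\},
\end{equation}
where $\kappa=1$ in the discounted setting and $\kappa=c'/c$ in the interval setting.

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $C$ such that the following hold in each of the two settings, for all $H$ and $K$.
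\begin{enumerate}
\item[(i)] If two demands are feasible, then they are compatible after their rates are multiplied by $C$. For $H=\R$ it is enough that they be feasible on $\pm1$ sequences.
\item[(ii)] If every two demands of a finite or infinite family are compatible, then the family is feasible after all rates are multiplied by $C$.
\end{enumerate}
Hence, if every two demands are feasible, the whole family is feasible with budgets $C^2$ times larger.
\end{theorem}

In the first case of \eqref{eq:compat} the player can simply bet $u'$. Otherwise she needs about $\|u-u'\|^2/c^2$ rounds to detect a trend between the two comparators. The first entry of the minimum gives her time to move from $u'$ to $u$, and the second lets her move back.

For a finite family the algorithm is explicit and time-independent. It has one component for each size of bet and each time scale. Every component may lose some money, and \eqref{eq:compat} leaves room for the largest of these losses but not for their sum. Two devices close this gap. A component that has made money \emph{sponsors} the smaller and faster ones, so that they are ready to take over from it. Components with comparable capital share a cap, enforced by a \emph{tax} whose revenue pays for the regret it causes.

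Theorem~\ref{thm:main} does not give exact constants. It treats convex payoff functions that each depend on the height at their own scale, whereas the system in \cite{AP} lets each payoff depend on both heights.

\paragraph{Trading off loss and regret.}
Fixing the allowed loss determines one optimal regret bound for all comparators and windows at once. In the next two theorems $K=H$.

\begin{theorem}\label{thm:disc}
Fix $L>0$ and integers $1\le n_1\le T$. For $n_1\le n\le T$ let
$$R_n(u)=L+n\min\Big\{\frac{\|u\|^2}{L},\frac{\|u\|}{\sqrt{n_1}}\Big\}
+\|u\|\sqrt{n\ln\Big(\frac{eT}{n}\Big(1+\frac{\|u\|\sqrt n}{L}\Big)\Big)} .$$
One algorithm has discounted regret $O(R_n(u))$ for all $u$ and all these windows $n$. Conversely, suppose an algorithm has loss at most $L$ at all these windows, and regret at most $B\ge L$ to some $u$ at one of them, $n$. Then $B=\Omega(\min\{R_n(u),\,L+n\|u\|\})$.
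\end{theorem}

Regret $L+n\|u\|$ follows from the loss bound alone, so the two directions match. When $n_1=T$ we get the familiar single-scale bound. The middle term is the price of a short window. For example, a loss of $o(\sqrt{n_1})$ forces regret $\Omega(n/\sqrt{n_1})$ to $u=1$ at window $n$, in place of $\sqrt n$.

\paragraph{Drawdown.}
The largest loss on an interval is called the \emph{drawdown}.

\begin{theorem}\label{thm:int}
Fix $L>0$ and $T\ge1$. For $n\le T$ let
$$R_n(u)=L+\frac{n\|u\|^2}{L}+\|u\|\sqrt{n\ln\frac{eT}{n}} .$$
One algorithm has $\Reg_I(u)=O(R_{|I|}(u))$ for all $u$ and all $|I|\le T$. Conversely, suppose an algorithm loses at most $L$ whenever $|I|\le T$, and has regret at most $B\ge L$ to some $u$ whenever $|I|\le n$. Then $B=\Omega(\min\{R_n(u),\,L+n\|u\|\})$.
\end{theorem}

Taking $L=\sqrt T$ gives regret $O((1+\|u\|^2)\sqrt T)$ on every interval, with no logarithm and no bound on the domain. For bits, the constants in the corresponding payoff function can be found exactly. We scale the drawdown to $1$.

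\begin{theorem}\label{thm:sharp}
For each $\eta\in(0,1)$ there is $C_\eta$ such that the following hold for $\pm1$ sequences of length $T$ and unbounded bets. Some algorithm guarantees, on every interval,
$$A_I\ge\max\Big\{-1,\ (1-\eta)\frac{h_I^2}{2|I|}-(1+\eta)\ln\frac{T}{|I|}-C_\eta\Big\}.$$
Conversely, suppose an algorithm with drawdown at most $1$ earns at least $y\ge3$ on every interval of length $n\le T$ and height at least $h$, where $1\le h\le n/C_\eta$. Then $y\le(1+\eta)\frac{h^2}{2n}-(1-\eta)\ln\frac Tn+C_\eta$.
\end{theorem}

Theorems~\ref{thm:disc} and~\ref{thm:int} are proved in Appendix~\ref{apx:cor}, and Theorem~\ref{thm:sharp} in Appendix~\ref{apx:sharp}.

\subsection{Related Work}

At one time scale, trade-offs between comparators are studied in \cite{cover,EKMW,KP,AP,koolen}. Bounds for unbounded comparators appear in \cite{MO}, and with one discount factor in \cite{ZBY}.

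Algorithms with low regret on every interval are given in \cite{HS,CGLS,DGS,JOWW,cut20,JEQZ}. They also control all discount factors at once \cite{KP,CGLS,YYZ25,YYZ26}. These results are for bounded domains. Jacobsen and Cutkosky \cite{JC} observed that the usual strongly adaptive guarantee is impossible on an unbounded one. In one dimension, applying \cite{HS} to a logarithmic loss gives the upper bound of Theorem~\ref{thm:int} with $L\log T$ as its first term. The closest characterization we know is that of Adamskiy et al.\ \cite{AKCV}, which concerns the mix loss and bounds common to all experts. Conflicts between two time scales are exhibited in \cite{PP,CLW,agg}, and our proof of part (i) is a change of measure like those in \cite{CLW,agg}. Our main contribution is part (ii).

The algorithm builds on several known ideas. Chaining nearly lossless combiners from slow to fast is due to Kapralov and Panigrahy \cite{KP}; see also \cite{DM,ZJYY}. Adding algorithms that have small loss is from \cite{cut19}, and keeping weights above a floor is from \cite{HW}. Setting gains aside at each new high is standard in investment under a drawdown constraint \cite{GZ}.

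\section{Prediction Algorithms for Multiple Scales}\label{sec:main}

This section proves Theorem~\ref{thm:main}. Put $b_s=0$ for $s\le0$. Discounted regret is then an average of interval regrets, over intervals of mean length $n$:
\begin{equation}\label{eq:avg}
\sum_{s\le t}\rho^{t-s}\ip{b_s}{u-\bt_s}=\sum_{s\le t}\frac{\rho^{t-s}}{n}\,\Reg_{[s,t]}(u).
\end{equation}
We start with the necessity of \eqref{eq:compat}.

\begin{lemma}\label{lem:lower}
Suppose an algorithm with bets $p_t\in[0,1]$ meets the discounted demands $(1,n,c)$ and $(0,n',c')$ on $\pm1$ sequences. If $16\max\{c,c'\}\le\mu\le\frac12$, then $32\mu^2n\ge\ln(\mu/c')$ and $32\mu^2n'\ge\ln(\mu/c)$.
\end{lemma}

\begin{proof}
The map $(b,p)\mapsto(-b,1-p)$ exchanges the two claims, so we prove the first. Let $D_t$ be the discounted regret to $0$ at window $n'$. Then
$$\Reg_{[1,T]}(0)=D_T+\frac1{n'}\sum_{t<T}D_t\le c'(n'+T).$$
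Under the law $P$ of independent bits with mean $-\mu$, this gives $\mu\sum_{t\le T}\E_Pp_t\le c'(n'+T)$. Let $\rho=1-1/n$, and let $\bar p_s$ be the average of $p_{s+1},\ldots,p_{s+2n}$ with weights proportional to $\rho^{2n-1},\ldots,\rho^0$. Taking $T$ large, we find an $s$ with $\E_P\bar p_s\le2c'/\mu$.

Let $Q$ be the same law, except that the bits $s+1,\ldots,s+2n$ have mean $+\mu$. The expected discounted regret to $1$ at time $s+2n$ is at least
$$-\mu n\rho^{2n}+\mu n(1-\rho^{2n})\,\E_Q(1-\bar p_s).$$
It is at most $cn\le\mu n/16$, and $\rho^{2n}\le e^{-2}$, so $\E_Q\bar p_s\ge\frac34$. Apply the data processing inequality to a coin that shows heads with probability $\bar p_s$:
$$8n\mu^2\ \ge\ 2n\mu\ln\frac{1+\mu}{1-\mu}=\mathrm{KL}(Q\|P)\ \ge\ \frac34\ln\frac{\mu}{2c'}-\ln2\ \ge\ \frac14\ln\frac\mu{c'} .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $c\ge c'$ and $u\ne u'$. Restrict $b_t$ to the direction of $u-u'$, and translate and scale so that $u'=0$ and $u=1$. By Claims~\ref{clm:round} and~\ref{clm:proj} we may assume that the bets lie in $[0,1]$. If $c$ exceeds a small absolute constant, the first case of \eqref{eq:compat} applies, so assume it does not.

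In the discounted setting, Lemma~\ref{lem:lower} with $\mu=16c$ gives $c^2n=\Omega(\ln(ec/c'))$ and $c^2n'=\Omega(1)$, as required.

In the interval setting, a demand $(u,n,c)$ implies $\Reg_I(u)\le cn+c|I|$ for all $I$. By \eqref{eq:avg}, the discounted regret at any window $m$ is then at most $cn+cm$. So the algorithm meets the discounted demands $(1,n,2c)$, $(0,n',2c')$ and $(0,m,2c)$, where $m=\lceil c'n'/c\rceil$. Apply the lemma with $\mu=32c$. The first two demands give $c^2n=\Omega(\ln(ec/c'))$. The first and third give $cc'n'+c^2\ge c^2m=\Omega(1)$, and hence $cc'n'=\Omega(1)$ because $c$ is small.
\end{proof}

We turn to part (ii). By Claims~\ref{clm:proj} and~\ref{clm:compact} we may assume that $K=H$ and that the family is finite. Replace each rate $c$ by the power of two in $[8c,16c)$. Ratios of rates change by at most a factor of $2$, so any two demands with $c\ge c'$ now satisfy
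\begin{equation}\label{eq:norm}
\|u-u'\|\le c\qquad\text{or}\qquad16\|u-u'\|^2\le c^2\min\{n/\ln(ec/c'),\ \kappa n'\}.
\end{equation}
Let $c_0$ be the smallest rate, and translate so that a demand of rate $c_0$ has comparator $0$.

Call a demand $(u_i,n_i,c_i)$ \emph{far} if $\|u_i\|\ge8c_i$. Its \emph{radius} $r_i$ is the power of two in $[\|u_i\|,2\|u_i\|)$. Its \emph{speed} is $\beta_i=c_i/r_i\le\frac18$, and its \emph{capacity} is $\eps_i=r_i/\beta_i$. We use compatibility only through the next claim.

\begin{claim}\label{clm:pairs}
Let $(u,n,c)$ be any demand, and let $i$ be a far demand.
\begin{enumerate}
\item[(a)] If $(u,n,c)$ is far, with radius $r$, then $r^2\ln(ec/c_0)\le c^2n$.
\item[(b)] If $c_i\le c$ and $r_i\ge8c$, then $r_i^2\ln(ec/c_i)\le c^2n$.
\item[(c)] If $c_i\ge c$, then $\beta_i^{-2}\le n$ in the discounted setting, and $\eps_i\le cn$ in the interval setting.
\end{enumerate}
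\end{claim}

\begin{proof}
Part (a) is \eqref{eq:norm} for the comparators $u$ and $0$. For (b) and (c), one of $\|u-u_i\|$ and $\|u\|$ exceeds $r_i/4\ge2\max\{c,c_i\}$. In the first case, apply \eqref{eq:norm} to $u$ and $u_i$. In the second, apply it to $u$ and $0$. This gives $r_i^2\ln(ec/c_0)\le c^2n$, which implies each conclusion.
\end{proof}

\paragraph{The components.}
There is one \emph{block} for each radius $r$ of a far demand. Its \emph{leader} is chosen among the far demands of radius at least $r$. It is one of smallest speed in the discounted setting, and one of largest capacity in the interval setting, with ties going to the largest radius. Write $\bar r,\bar\beta,\bar\eps$ for the leader's parameters.

In the interval setting, $\bar\eps$ is nonincreasing in $r$ and $\bar r$ is nondecreasing. The blocks with a given $\bar\eps$ form a \emph{class}, and they share $\bar r$ and $\bar\beta$. In both settings $\bar\beta$ is nondecreasing in $r$.

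Block $r$ has a \emph{stage} $j=(r,\beta)$ for each power of two $\beta\le\frac18$ such that $\beta\ge\bar\beta$ (discounted setting) or $\beta\ge r/\bar\eps$ (interval setting). The stage has radius $r_j=r$, speed $\beta_j=\beta$, rate $c_j=r\beta$ and capacity $\eps_j=r/\beta$. In both settings
\begin{equation}\label{eq:stage}
\eps_j\le\bar\eps,\qquad c_j\ge(r/\bar r)^2\,\bar r\bar\beta .
\end{equation}
A stage is \emph{protected} if $\beta\ge\bar\beta$, and \emph{taxed} otherwise. Taxed stages occur only in the interval setting.

Every far demand $i$ has an \emph{own stage} $j=(r_i,\beta_i)$. This stage gets the \emph{seed}
$$\sigma_j=\frac14\Big(\frac{c_0}{c_i}\Big)^2\frac{r_i}{D_i},$$
where $D_i$ is the largest radius of a far demand of rate $c_i$. All other stages have $\sigma_j=0$. Geometric sums give $\sum_j\sigma_j\le1$ and $\sum_jc_j\sigma_j\le c_0$. By Claim~\ref{clm:pairs}(a,b), the own stage $j$ of a far demand $(u,n,c)$ satisfies
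\begin{equation}\label{eq:seed}
\eps_j\big(1+\ln(1/\sigma_j)\big)=O(cn).
\end{equation}

Write $k\preceq j$ if $r_j\le r_k$ and $\beta_j\ge\beta_k$, and in that case put $\delta_{kj}=(\eps_j/\eps_k)^4$. Summing over $j=(2^{-a}r_k,2^{a'}\beta_k)$ with $a,a'\ge0$ not both zero gives
\begin{equation}\label{eq:links}
\sum_{j\succ k}\delta_{kj}\eps_j\le\Big(\frac{32^2}{31^2}-1\Big)\eps_k\le\eps_k,\qquad
\sum_{j\succ k}\delta_{kj}c_j\le\Big(\frac{32}{31}\cdot\frac87-1\Big)c_k\le\frac{c_k}5 .
\end{equation}

\paragraph{The algorithm.}
Stage $j$ keeps a point $v_j$ with $\|v_j\|\le r_j$ and two numbers $x_j,q_j\in[0,1]$. Within a block, order the stages by increasing speed. Stage $j$ takes the output $y_j^-$ of the preceding stage, or $0$ if it is the first, and outputs
$$y_j=y_j^-+q_jx_j(v_j-y_j^-).$$
Thus $\|y_j\|\le r_j$. The bet is the sum of the last outputs of the blocks.

When $b$ is revealed, put $z_j=\ip b{v_j-y_j^-}$, so that $|z_j|/\eps_j\le2\beta_j$. The \emph{gain} of the stage is $G_j=q_jx_jz_j$, and the payoff of the round is $\sum_jG_j$. The next state, marked by $+$, is computed in four steps.
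\begin{enumerate}
\item \emph{Gradient steps.} Project $v_j+c_jb$ onto the ball of radius $r_j$ to get $v_j^+$. Project $x_j+z_j/\eps_j$ onto $[0,1]$ to get $x_j^+$. The overflow is $\omega_j=(x_j+z_j/\eps_j-1)_+\le\frac14$.
\item \emph{Growth and decay.} Let $\hat q_j=\min\{1,(1+\omega_j/2)q_j\}$ and $\tilde q_j=(1-10\beta_j^2)\hat q_j$.
\item \emph{Tax.} A class is \emph{halved} if $\sum\eps_j\tilde q_j$ over its taxed stages exceeds $20\bar\eps$. Let $q'_j=\max\{\sigma_j,\tilde q_j/2\}$ for the taxed stages of a halved class, and $q'_j=\max\{\sigma_j,\tilde q_j\}$ for all other stages.
\item \emph{Sponsorship.} Let $q_j^+=\max_{k\preceq j}\delta_{kj}q'_k$ if $j$ is protected, and $q_j^+=q'_j$ if it is taxed.
\end{enumerate}
Initially $v_j=0$, $x_j=0$, and $q$ is the result of step 4 applied to $q'=\sigma$. The input $b=0$ leaves this state unchanged, so the analysis also covers intervals that start at times $s\le0$.

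At all times $\sigma_j\le q_j\le1$. Since $\delta_{kj}\delta_{jl}=\delta_{kl}$, we also have
\begin{equation}\label{eq:inv}
q_j\ge\delta_{kj}q_k\qquad\text{whenever $j$ is protected and $k\preceq j$.}
\end{equation}
Finally, the taxed stages of a class always satisfy
\begin{equation}\label{eq:cap}
\textstyle\sum\eps_jq_j\le21\bar\eps .
\end{equation}
Indeed, $\tilde q_j\le\frac98q_j$, so the sum is at most $20\bar\eps$ after any halving, and the seeds add at most $\bar\eps$.

\paragraph{A single stage.}
The \emph{wealth} of a stage is $V_j=\eps_jq_j(1+x_j^2)/2\le\eps_jq_j$. Its \emph{growth}, \emph{raise} and \emph{cut} in a round are
$$d_j=\hat q_j-q_j,\qquad a_j=(q_j^+-\tilde q_j)_+,\qquad\chi_j=(\tilde q_j-q_j^+)_+ .$$
We write $q_j(s)$ and $V_j(s)$ for the values at the start of round $s$.

\begin{lemma}\label{lem:stage}
In every round,
\begin{equation}\label{eq:gain}
G_j\ge V_j^+-V_j+\eps_jd_j+3c_jq_j-\eps_ja_j+\tfrac12\eps_j\chi_j .
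\end{equation}
If $I=[s,t]$ contains $N$ rounds with $\chi_j>0$, then for all $\|u\|\le r_j$,
\begin{equation}\label{eq:pivot}
\sum_{I}\ip b{u-y_j}\le\eps_j\Big(4+5\ln\frac1{q_j(s)}+4N\Big)+63c_j|I| .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$ and let $\zeta=z/\eps$. Then
$$x\zeta=\tfrac12\big((x+\zeta)^2-x^2-\zeta^2\big)\ge\tfrac12\big((x^+)^2-x^2\big)+\omega-2\beta^2 .$$
Multiply by $\eps q$. With $\phi=(1+(x^+)^2)/2\in[\frac12,1]$, we get
\begin{equation}\label{eq:basic}
G\ge V^+-V+\eps q(\omega-2\beta^2)-\eps\phi\,(q^+-q).
\end{equation}
Now $q^+-q=d-10\beta^2\hat q+a-\chi$, so $\phi(q^+-q)\le d+a-5\beta^2q-\chi/2$. Since $q\omega\ge2d$ and $\eps\beta^2=c$, this proves \eqref{eq:gain}.

For \eqref{eq:pivot} we may assume $q(s)>0$. Combining \eqref{eq:basic} with $\zeta\le x^+-x+\omega$ gives
$$\ip b{v-y}=z-G\le\eps(x^+-x)-(V^+-V)+2c+\eps\big[(1-q)\omega+d+a\big].$$
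We have $(1-q)\omega\le4\ln(\hat q/q)$. This follows from $\ln(1+\omega/2)\ge\omega/4$ if $\hat q<1$, and from $\ln(1/q)\ge1-q$ if $\hat q=1$. Also $d\le\ln(\hat q/q)$ and $a\le(\ln(q^+/\tilde q))_+$.

So the brackets sum to at most five times the total upward movement of $\ln q$ along the steps $q\to\hat q\to\tilde q\to q^+$. As $q\le1$, this movement is at most $\ln(1/q(s))$ plus the total downward movement, which is at most $12\beta^2|I|+N\ln2$. Hence
$$\sum_I\ip b{v-y}\le\eps\big(2+5\ln(1/q(s))+4N\big)+62c|I| .$$
Finally, $\|u-v^+\|^2\le\|u-v\|^2-2c\ip b{u-v}+c^2$ gives $\sum_I\ip b{u-v}\le2\eps+c|I|/2$, as in \cite{zink}.
\end{proof}

Inequality \eqref{eq:pivot} holds whatever the slower stages of the block do. In \eqref{eq:gain}, the one term that may be negative and does not telescope is the raise, which we bound next.

\begin{claim}\label{clm:raise}
If $a_j>0$, then either $a_j\le10\beta_j^2\sigma_j$, or $j$ is protected and $q_j^+=\delta_{kj}q'_k$ for some $k\prec j$. In the second case we fix one such $k$, the \emph{sponsor} of the raise, and have $a_j\le\delta_{kj}(d_k+10\beta_j^2q_k)$.
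\end{claim}

\begin{proof}
If $q_j^+=q'_j>\tilde q_j$, then $q_j^+=\sigma_j$, while $\tilde q_j\ge(1-10\beta_j^2)\sigma_j$. Otherwise a sponsor $k$ exists. Then $q'_k\le\hat q_k=q_k+d_k$, and $\tilde q_j\ge(1-10\beta_j^2)\delta_{kj}q_k$ by \eqref{eq:inv}.
\end{proof}

\paragraph{A single demand.}
Fix a demand $(u,n,c)$ with budget $B=cn$. Call a block \emph{light} if $\bar\beta^{-2}\le n$ (discounted setting) or $\bar\eps\le B$ (interval setting), and \emph{heavy} otherwise. Every heavy block has a smaller radius than every light block.

By Claim~\ref{clm:pairs}(c), the leader of a heavy block has rate $\bar r\bar\beta<c$. Claim~\ref{clm:pairs}(b) and \eqref{eq:stage} then show that each stage $j$ of a heavy block with $r\ge8c$ satisfies
\begin{equation}\label{eq:heavy}
\frac{r^2}{c}\ln\frac{ec}{c_j}\le\frac{r^2}c\Big(\ln\frac{ec}{\bar r\bar\beta}+\ln\frac{\bar r^2}{r^2}\Big)\le2B .
\end{equation}
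Moreover, every heavy block has $r^2/c\le64B$, because either $r<8c$ or Claim~\ref{clm:pairs}(b) applies.

Let $\Lambda$ be the set of stages in light blocks. If the demand is far, leave out its own stage and the slower stages of that block.

\begin{lemma}\label{lem:demand}
For every interval $I=[s,t]$,
$$\Reg_I(u)\le O(B+c|I|)+\sum_{j\in\Lambda}\Big(V_j(s)-\beta_j^2\sum_{\tau\in I}V_j(\tau)\Big).$$
\end{lemma}

\begin{proof}
We choose some \emph{pivot} stages according to the state at time $s$. Inequality \eqref{eq:pivot} will account for each pivot together with the stages before it, and \eqref{eq:gain} for the remaining stages.

\emph{Step 1: the pivots.} Call a stage $j$ of a heavy block \emph{rich} if $q_j(s)>(c_j/c)^2$. This forces $c_j<c$. Consider the rich stages, together with the own stage if the demand is far and its block is heavy. Let $j_*$ be one of them with the largest radius $r_*$, and put $r_*=0$ if there are none. All blocks $r\le r_*$ are heavy.

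If $r_*<8c$, call all stages of these blocks \emph{covered}. Together they lose at most $2r_*<16c$ per round.

If $r_*\ge8c$, let $\beta_*=c/r_*\le\frac18$. The leader of block $r_*$ has rate below $c$ and radius at least $r_*$. So $\beta_*$ exceeds its speed, and hence that of the leader of every block $r\le r_*$. Thus $(r,\beta_*)$ is a protected stage of each such block, and we make it a pivot. Since $c_{j_*}\le c$, each such pivot $j$ satisfies $j_*\preceq j$, and \eqref{eq:inv} gives
$$\ln\frac1{q_j(s)}\le4\ln\frac{r_*}{r_j}+4\ln\frac c{c_{j_*}}+\ln\frac1{q_{j_*}(s)} .$$
Also $\eps_j=(r_j/r_*)\,r_*^2/c$ and $c_j=(r_j/r_*)\,c$. If $j_*$ is rich, the last logarithm is at most $2\ln(c/c_{j_*})$, and we use \eqref{eq:heavy}. If $j_*$ is the own stage, then $c_{j_*}=c$, and we use \eqref{eq:seed}. In both cases, summing over the dyadic radii gives
\begin{equation}\label{eq:pivots}
\sum_{\text{pivots}}\eps_j\Big(1+\ln\frac1{q_j(s)}\Big)=O(B),\qquad\sum_{\text{pivots}}c_j=O(c).
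\end{equation}

If the demand is far and its block is light, make its own stage a pivot too, whatever $r_*$ is. By \eqref{eq:seed}, the bounds \eqref{eq:pivots} remain true. Each pivot and the slower stages of its block are also called covered, and all other stages are \emph{free}. The free stages of the light blocks are exactly $\Lambda$.

\emph{Step 2: covered stages.} The covered stages in the block of a pivot $j$ have total gain $\ip b{y_j}$. If the demand is far, its block has a pivot. We apply \eqref{eq:pivot} to this pivot with comparator $u$, and to the others with comparator $0$. If the demand is not far, we use comparator $0$ throughout, together with $\ip bu\le8c$. Protected stages are never cut, so
\begin{equation}\label{eq:covered}
\Reg_I(u)\le O(B+c|I|)+X-\sum_I\sum_{j\text{ free}}G_j .
\end{equation}
Here $X=0$, unless the own stage is a taxed pivot. In that case $X$ is $4\bar\eps$ times the number of halvings of its class during $I$.

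\emph{Step 3: the tax pays for $X$.} Consider one of these halvings. The class is light, so its stages outside the own block are free. The own block has total capacity at most $2\bar\eps$. Hence $\sum\eps_j\tilde q_j>18\bar\eps$ over the free taxed stages of the class. For these stages $\chi_j\ge\tilde q_j/2-\sigma_j$, and therefore
$$\textstyle\sum\frac12\eps_j\chi_j\ge\frac12(9\bar\eps-\bar\eps)=4\bar\eps .$$
So the cuts in \eqref{eq:gain} cancel $X$.

\emph{Step 4: raises of free stages.} The raises of the first kind in Claim~\ref{clm:raise} cost at most $10\sum_jc_j\sigma_j\le10c$ per round. By \eqref{eq:links}, the raises sponsored in one round by a free stage $k$ cost at most $\eps_kd_k+2c_kq_k$. We charge this to inequality \eqref{eq:gain} for $k$, which leaves $c_kq_k\ge\beta_k^2V_k$ unspent.

It remains to bound the raises with a covered sponsor. For a free protected stage $j$, let $\delta_j$ be the largest $\delta_{kj}$ with $k\prec j$ covered, or $0$ if there is none. Each such raise ends at a value at most $\delta_j$, so it increases $\min\{q_j,\delta_j\}$ by its full amount. That quantity lies in $[0,\delta_j]$. It falls only through decay, by at most $10\beta_j^2\delta_j$ per round. So these raises of $j$ cost at most $\delta_j(\eps_j+10c_j|I|)$ over all of $I$.

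Let $S$ consist of the pivots and, if the own block is light, all covered stages of that block. We claim that a positive $\delta_j$ is attained by a stage of $S$. Indeed, suppose $k\prec j$ is covered and $r_k\le r_*$. Then $r_j\le r_*$, and since $j$ is free, its block has a pivot $k'$ with $\beta_k\le\beta_*<\beta_j$. So $\delta_{kj}\le(\beta_*/\beta_j)^4=\delta_{k'j}$. By \eqref{eq:links}, the total cost is therefore at most
$$\sum_{k\in S}(\eps_k+2c_k|I|).$$
This is $O(B+c|I|)$ for the pivots, by \eqref{eq:pivots}. In a light own block of radius $r$, the covered stages have total rate at most $2c$. Their total capacity is at most $2\bar\eps\le2B$ in the interval setting. In the discounted setting it is at most $2r\sqrt n\le2B$, by Claim~\ref{clm:pairs}(a).

Summing \eqref{eq:gain} over the free stages and substituting into \eqref{eq:covered}, we obtain the lemma with the set of all free stages in place of $\Lambda$.

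\emph{Step 5: free stages of heavy blocks.} It suffices to show that their total wealth at time $s$ is $O(B)$. In the blocks $r\le r_*$ they are faster than the pivot, so their total capacity is at most that of the pivots. A heavy block $r>r_*$ has no rich stage, so its wealth is at most
$$\sum_j\frac{r^2}{c_j}\min\Big\{1,\frac{c_j^2}{c^2}\Big\}\le\frac{3r^2}c .$$
These bounds sum geometrically to $O(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
In the interval setting, the protected stages of a class have total capacity at most $4\bar r/\bar\beta=4\bar\eps$. By \eqref{eq:cap}, the class has wealth at most $25\bar\eps$. The light classes have distinct dyadic values $\bar\eps\le B$, so $\sum_\Lambda V_j(s)\le50B$. Lemma~\ref{lem:demand} gives $\Reg_I(u)=O(B)$ whenever $|I|\le n$.

In the discounted setting, let $U=\sum_\Lambda V_j$. Every stage of $\Lambda$ has $\beta_j^2\ge1/n$, so
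$$\Reg_{[s,t]}(u)\le O\big(B+c(t-s+1)\big)+U(s)-\frac1n\sum_{\tau=s}^tU(\tau).$$
Average over $s$ as in \eqref{eq:avg}. Each of the two expressions involving $U$ averages to $\frac1n\sum_{\tau\le t}\rho^{t-\tau}U(\tau)$, so they cancel. The discounted regret is thus $O(B)$.
\end{proof}

\begin{remark}\label{rem:limits}
The pairwise principle fails if regret is counted only from the first round.
\end{remark}

\begin{proof}
For every $n$, ask that $\Reg_{[1,n]}(0)\le1$ and $\Reg_{[1,n]}(n^{-1/2})\le1$. Two of these requirements, with times $n\le n'$, have comparators at distance at most $n^{-1/2}$. Both are met by running gradient descent between the comparators for $n$ rounds and then betting the second one.

Now suppose all of them hold with $C$ in place of $1$. On fair random bits, $A_{[1,n]}+C$ is a nonnegative martingale, and so is almost surely bounded. But it is at least $h_{[1,n]}/\sqrt n$, which is almost surely unbounded above.
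\end{proof}

\appendix

\section{Three Reductions}

The reductions below are standard. The second is from \cite{CO,cut20}.

\begin{claim}\label{clm:round}
For $H=\R$, demands that are feasible on $\pm1$ sequences are feasible on sequences in $[-1,1]$.
\end{claim}

\begin{proof}
Round each $b_t$ independently to $\pm1$ with mean $b_t$, and play the expected bet of the given algorithm on the rounded history. Each regret equals the expected regret on the rounded sequence.
\end{proof}

\begin{claim}\label{clm:proj}
Demands with comparators in $K$ that are feasible with bets in $H$ are feasible with bets in $K$.
\end{claim}

\begin{proof}
When the given algorithm bets $w$, bet its projection $w'$ onto $K$, and put $\nu=w-w'$. If $\ip b\nu\le0$, feed the algorithm $b'=b$. Otherwise feed it $b'=b-\ip b\nu\nu/\|\nu\|^2$. In both cases $\|b'\|\le1$. Since $\ip\nu{u-w'}\le0$ for all $u\in K$, we have $\ip b{u-w'}\le\ip{b'}{u-w}$.
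\end{proof}

\begin{claim}\label{clm:compact}
A family of demands is feasible if each of its finite subfamilies is.
\end{claim}

\begin{proof}
Fix one demand $(u,n,c)$. Any algorithm meeting it has $\|u-\bt_t\|\le cn+\sum_{s<t}\|u-\bt_s\|$, because $b_t$ may point along $u-\bt_t$. Hence $\|u-\bt_t\|\le2^tcn$. So these algorithms lie in a product of weakly compact sets, one for each history. Each regret inequality is a closed condition in this product. The claim follows from Tychonoff's theorem.
\end{proof}

\section{Trade-off between Loss and Regret}\label{apx:cor}

\begin{proof}[Proof of Theorems~\ref{thm:disc} and~\ref{thm:int}]
For the upper bounds, take two demands with budgets $B=cn=R_n(u)$ and $c'n'=R_{n'}(u')$, where $c\ge c'$. Both budgets are at least $L$. We show that $\|u\|^2$ and $\|u'\|^2$ are at most $2c^2\min\{n/\ln(ec/c'),\kappa n'\}$. The family is then pairwise compatible after its rates are tripled, and Theorem~\ref{thm:main}(ii) applies.

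By the definition of $R_n$, either $\|u\|^2\le cL$, or we are in the discounted setting and $\|u\|^2\le c^2n_1$. The same holds for $u'$ and $c'$. Since $cL\le cc'n'$ and $n_1\le n'$, both squared norms are at most $c^2\kappa n'$. Using $\ln(ec/c')\le c/c'$, we also get that $\|u'\|^2\ln(ec/c')$ is at most $cL$ or $cc'n_1$, and hence at most $c^2n$.

It remains to bound $\|u\|^2\ln(ec/c')$ for $u\ne0$. Put $m=\|u\|\sqrt n$. As $c'\ge L/T$, it is enough to show that
$$m^2\ln\Big(\frac{eT}n\cdot\frac BL\Big)\le2B^2 .$$
In the interval setting, $m^2\ln(eT/n)\le B^2$ and $m^2\ln(B/L)\le BL\cdot B/L=B^2$. In the discounted setting, write $B/L\le(1+m/L)(B/m)$. The last term of $R_n(u)$ gives $m^2\ln(\frac{eT}n(1+\frac mL))\le B^2$, and $m^2\ln(B/m)\le B^2$.

For the lower bounds, let $c=B/n$. Since $B\ge L$, we may assume that $\|u\|>Cc$, with $C$ from Theorem~\ref{thm:main}. Apply part (i) to $(u,n,c)$ and $(0,T,L/T)$. This gives $m^2\ln(\frac{eT}n\cdot\frac BL)=O(B^2)$. In particular $B/L=\Omega(1+m/L)$, so the last term of $R_n(u)$ is $O(B)$ in both settings.

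In the interval setting, the same pair gives $\|u\|^2=O(cL)$, which bounds the middle term. In the discounted setting, use the demand $(0,n',L/n')$ with $n'=\max\{n_1,\lceil L/c\rceil\}\le n$. Its rate is at most $c$, so $\|u\|^2=O(c^2n')=O(c^2n_1+cL)$. This again bounds the middle term.
\end{proof}

The construction in Section~\ref{sec:main} needs only a smallest rate and finitely many pairs $(r_i,c_i)$. For Theorem~\ref{thm:int}, the far demands have $L/T\le c\le\|u\|\le L$. So no compactness argument is needed there, and the algorithm has $O(\log^2T)$ stages.

\section{Sharp Constants for Drawdown}\label{apx:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to prove both parts for small $\eta$, with $O(\eta)$ in place of $\eta$. For a bit $b$ of mean $\mu$, let $\psi(\mu)=\max_\theta\E\ln(1+\theta b)$. This is the relative entropy of $b$ from a fair bit, and the maximum is attained at $\theta=\mu$. We have $\psi(\mu)\ge\mu^2/2$, and $\psi(\mu)\sim\mu^2/2$ as $\mu\to0$.

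\emph{The algorithm.} We use the projection update of \cite{HW}. Let $\theta$ range over the values $\pm(1-\eta)^k$, $k\ge1$, with $|\theta|\ge(1-\eta)/\sqrt T$. Put $\pi_\theta=\gamma(\theta^2T)^{-1-\eta}$. For a small enough $\gamma$ depending only on $\eta$, geometric sums give
$$\sum_\theta\pi_\theta\le\eta,\qquad\sum_\theta\pi_\theta\ln(1+\theta b)=\frac12\sum_\theta\pi_\theta\ln(1-\theta^2)\ge-\frac\eta T .$$
Keep a vector $p$ in the set $\mathcal P=\{p\ge\pi,\ \sum p_\theta\le1\}$ and bet $\sum\theta p_\theta$. After seeing $b$, multiply each $p_\theta$ by $1+\theta b$. Then project onto $\mathcal P$ in the divergence $D(q,p)=\sum(q_\theta\ln(q_\theta/p_\theta)-q_\theta+p_\theta)$. The projection does not increase $D(q,\cdot)$ for $q\in\mathcal P$, so on $I=[s,t]$,
$$A_I\ge\sum_\theta q_\theta\sum_{\tau\in I}\ln(1+\theta b_\tau)-D(q,p(s)).$$
Taking $q=\pi$ gives $A_I\ge-1-\eta$. This also settles the case $|h|<\sqrt n$, where $h=h_I$ and $n=|I|$.

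Otherwise, choose $\theta$ between $(1-\eta)h/n$ and $h/n$. By concavity, $\sum_I\ln(1+\theta b_\tau)\ge(1-\eta)h^2/(2n)$. Let $q$ be $\pi$ with $1-\eta$ added to coordinate $\theta$. Then $D(q,p(s))\le1+\ln(1/\pi_\theta)$, so
$$A_I\ge(1-\eta)^2\frac{h^2}{2n}-(1+\eta)\Big(\ln\frac Tn+\ln\frac{h^2}n\Big)-C_\eta .$$
To finish, use $\ln x\le\eta x+\ln(1/\eta)$ and divide all bets by $1+\eta$.

\emph{The converse.} Let $M_t$ be the running maximum of the cumulative payoff, with $M_0=0$, and let $k_t=1+A_{[1,t]}-M_t\in[0,1]$. The next bet $w$ must satisfy $|w|\le k_t$. Under fair bits $\E M_T\le1$. So there is an interval $I$ of length $n$ on which $M$ rises by $1$ or more with probability at most $2n/T$. Let $\tau$ be the number of rounds of $I$ until this first happens, with $\tau=n$ if it does not.

Now give the bits of $I$ the mean $\mu=h/n+1/\sqrt{\eta n}$, which is small when $C_\eta$ is large. By Chebyshev's inequality, $h_I\ge h$ with probability at least $1-\eta$. On this event $M$ rises by at least $y-1$ during $I$, and by at least $y-3$ after its first $\tau$ rounds. The data processing inequality for the history up to $\tau$ gives
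\begin{equation}\label{eq:wait}
\psi(\mu)\,\E\tau\ge(1-\eta)\ln\frac T{2n}-\ln2 .
\end{equation}

Let $F(k)=(1+2\eta)\ln(k+\eta)$ on $[0,1]$, continued with slope $1$ for $k>1$. Then $F$ is concave, and $F(k)\le(1+2\eta)\ln(k+\eta)$ for $k\le1+\eta$. A round changes $M+F(k)$ by $F(k+wb)-F(k)$. For $|w|\le\eta$, the expected change is at most
$$(1+2\eta)\,\E\ln\Big(1+\frac{wb}{k+\eta}\Big)\le(1+2\eta)\psi(\mu).$$
For $|w|=\eta$ the left side is negative when $\mu$ is small. By concavity in $w$, the expected change is then negative for all larger $|w|$ too. Since $F$ is bounded on $[0,1]$, optional stopping gives
$$(1-\eta)(y-3)\le(1+2\eta)\,\psi(\mu)\,(n-\E\tau)+C_\eta .$$
The claim follows from \eqref{eq:wait} and $n\psi(\mu)\le(1+O(\eta))\frac{h^2}{2n}+C_\eta$.
\end{proof}

\end{document}
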